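\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem,natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Learning Lipschitz Supermodular Games from Pairwise Comparisons\\ in Smoothed Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how quickly players who can only compare nearby actions reach equilibrium in games with strategic complementarities. Actions lie in intervals, preferences are single-peaked, and each player's incentive to raise her action is Lipschitz and nondecreasing in the actions of the others. We assume no potential, no contraction and no uniqueness of equilibrium. We prove that after a small random shock to preferences, from any fixed initial profile, comparison-normalized gradient play comes within $\eps$ of an exact Nash equilibrium and stays there forever, with probability $1-\zeta$. With suitable stepsizes this takes $\widetilde O(\eps^{-2})$ noisy comparisons per player, with polynomial dependence on the number $N$ of players, the Lipschitz constant, the inverse shock size, the inverse comparison reliability and $1/\zeta$. The continuous-time dynamics reach equilibrium exactly. For a common shock of small size $\sigma$ and Lipschitz constant $4$, the worst-case probability that they have not done so by time $S$ is of order $\min\{1,N/(\sigma S)\}$ for even $N\ge48$. Without a shock, the algorithm can cycle forever in a quadratic game. A variant with vanishing private offsets converges almost surely to a Nash equilibrium in every single-peaked game with nondecreasing Lipschitz best responses. The method also gives smoothed polynomial bounds for ordinary gradient play.
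\end{abstract}

\section{Introduction}

\citet{barakat26} asked which guarantees of learning in continuous games survive when a player observes only which of two actions she prefers. That paper introduced comparison-normalized gradient play (CNGP), which uses one noisy comparison per player and round, and proved its asymptotic convergence to Nash equilibrium in ordinal potential games.

There is a second classical family of games that is defined by preferences alone and has pure equilibria: games with strategic complementarities \citep{topkis79,vives90,mr90,ms94}. In these games a player wants to raise her action when the others raise theirs, as in price competition, technology adoption and coordination on directed networks. They generally have no potential, their pseudogradients need not be monotone operators, and they often have many equilibria.

Learning in this family is understood mainly in the limit, even with numerical feedback. Adaptive play is eventually confined between the least and the greatest equilibrium \citep{mr90}, but that interval may be the whole action space, and play can cycle inside it. The theory of cooperative systems shows that, under irreducibility, almost every trajectory approaches the equilibrium set \citep{hirsch85}. It gives no bound on the time this takes, and it does not cover the discontinuous dynamics that comparisons generate. We therefore ask:
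\begin{quote}
\centering
\emph{Starting from an arbitrary profile, do strategic complementarities lead comparison-based learning to equilibrium, and how long does it take?}
\end{quote}

We show that CNGP may never reach equilibrium in the worst case, and that it does so in polynomial time once preferences are slightly perturbed. The proof uses no Lyapunov function. Raise every player's incentive by a small amount $\Delta$. The new trajectory lies above the old one, and also above every slightly \emph{slowed} copy of it. At time $S$, the increase caused by $\Delta$ is thus at least the height by which the old trajectory exceeded its current position during a preceding window of length proportional to $\Delta S$. Actions are bounded, so this increase is $O(\Delta)$ on average over a random shock. For large $S$ the two facts are compatible only if play has come to rest.

\subsection{Contributions}

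All results concern interval action sets and single-peaked preferences. The upper bounds in items 1, 2 and 4 require Lipschitz monotone incentives (Assumption~\ref{as:main}) and a random shock that is independent of the initial profile. They depend on the game only through $\Gamma=NL\chi$. Here $L$ is the Lipschitz constant, $\chi=1/\sigma$ for a common shock of size $\sigma$, and $\chi=\sqrt N/\sigma$ for independent Gaussian shocks.

\medskip
\noindent\textbf{1. Exact convergence in finite time, with a sharp tail.}
The block-normalized dynamics are at rest at a Nash equilibrium from time $S$ on, except with probability $O(\Gamma/S)$ (Theorem~\ref{thm:ct}). A quadratic game matches this bound simultaneously in $N$, $\sigma$ and $S$ (Theorem~\ref{thm:lower}).

\medskip
\noindent\textbf{2. A last-iterate rate for CNGP.}
With suitable stepsizes and probability $1-\zeta$, all iterates of CNGP after round $\widetilde O(\Gamma^3\zeta^{-3}\nu^{-2}\eps^{-2})$ are within $\ell_1$ distance $\eps$ of one exact equilibrium, where $\nu$ is the comparison reliability. With exact comparisons, $O(\Gamma^2\zeta^{-2}\eps^{-1})$ rounds suffice (Theorem~\ref{thm:cngp}).

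\medskip
\noindent\textbf{3. Unperturbed games.}
The convergence theorem of \citet{barakat26} fails if complementarities replace the potential. With stepsizes that it admits, CNGP can cycle forever with probability close to one, from an open set of initial profiles (Proposition~\ref{prop:cycle}). If players shift their queries by small private random offsets, play converges almost surely to a single equilibrium whenever best responses are nondecreasing and Lipschitz. This needs no shock and no condition on the equilibrium set (Theorem~\ref{thm:as}).

\medskip
\noindent\textbf{4. Gradient feedback.}
If marginal costs are also bounded by one, projected gradient flow is within $O(\Gamma^2\zeta^{-2}/S)$ of an equilibrium from time $S$ on, with probability $1-\zeta$. Stochastic gradient play needs polynomially many rounds (Theorem~\ref{thm:grad}). To our knowledge, these and the bounds above are the first convergence rates for such dynamics from arbitrary initial profiles in supermodular games without a potential or a contraction property.

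\subsection{Related Work}

\noindent\textbf{Learning with complementarities.}
Best-response iteration from the least or greatest profile converges monotonically \citep{topkis79,vives90}. \citet{epry20} study the complexity of computing some equilibrium. These procedures choose where to start, whereas we bound the time taken by a given learning rule from a given profile. \citet{fm01} prove asymptotic convergence of random better replies in classes of finite games that include supermodular ones.

\medskip
\noindent\textbf{Cooperative systems and stochastic approximation.}
The closest results build on \citet{hirsch85}. \citet{benaim00} and \citet{bf12} prove almost-sure convergence of stochastic approximations with a cooperative mean field, under smoothness, irreducibility and noise conditions. \citet{hs02} and \citet{bf12} apply this theory to stochastic fictitious play. \citet{bbf20} obtain convergence in continuous games with strategic complements for a rule that uses numerical payoff differences. These results need no shock to the game, and they are asymptotic.

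Our averaging over shocks is a quantitative relative of Hirsch's argument that few points of an ordered line can have nonconvergent orbits. Combining a rescaling of time with order preservation is an idea from nonlinear evolution equations \citep{bc81}. Our approximate paths are a finite-accuracy version of the pseudotrajectories of \citet{bh96}.

\medskip
\noindent\textbf{Comparisons and smoothed analysis.}
The feedback model, the block-normalized dynamics and CNGP are taken from \citet{barakat26}, who builds on the single-agent method of \citet{skm21}. Smoothed analysis is due to \citet{st04}. Its applications to game dynamics, such as \citet{bkm20}, typically bound the progress of a potential.

\section{Games with Ordinal Complementarities}
\label{sec:model}

\noindent\textbf{Notation.}
Let $[N]=\{1,\dots,N\}$, $\X=[0,1]^N$ and $\one=(1,\dots,1)$. Inequalities, maxima, minima and positive parts of vectors are coordinatewise. We write $\Pi$ for projection onto $[0,1]$ or $\X$, and $\clip$ for projection onto $[-1,1]$. The notation $\widetilde O$ hides logarithmic factors.

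\medskip
\noindent\textbf{Games.}
Player $i$ chooses $x_i\in[0,1]$, has a type $\theta_i\in\mathbb R$, and incurs the cost $J_i(x;\theta_i)$. We call the resulting game $\mathcal G^\theta$.

\begin{assumption}[Lipschitz complementarities]
\label{as:main}
There are $L\ge1$ and \emph{incentive functions} $u_i:\X\times\mathbb R\to\mathbb R$ with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item As a function of $x_i$, the cost $J_i$ is strictly decreasing on every interval where $u_i>0$ and strictly increasing on every interval where $u_i<0$. The action $x_i$ is a best response whenever $x_i=\Pi(x_i+u_i(x,\theta_i))$.
\item $u_i$ is nondecreasing in $x_{-i}$ and is $L$-Lipschitz in $x$ for $\|\cdot\|_\infty$.
\item $u_i(x,\theta_i+a)\ge u_i(x,\theta_i)+a$ for all $a\ge0$.
\end{enumerate}
\end{assumption}

The assumption involves the costs only through unilateral preferences, and under comparison feedback the players never observe $u$. There are two main examples.
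\begin{itemize}[leftmargin=*,itemsep=0pt]
\item \emph{Ideal points.} The cost strictly decreases up to $\Pi(\beta_i(x_{-i})+\theta_i)$ and strictly increases after it, with $\beta_i$ nondecreasing and Lipschitz. Take $u_i=\beta_i+\theta_i-x_i$.
\item \emph{Smooth supermodular games.} Here $J_i=J_i^0(x)-\theta_ix_i$, where $J_i^0$ is convex in $x_i$, and $-\partial_iJ_i^0$ is Lipschitz and nondecreasing in $x_{-i}$. Take $u_i=-\partial_iJ_i$.
\end{itemize}

A profile $m$ is a \emph{lower barrier} of type $\theta$ if $u_i(m,\theta_i)\ge0$ whenever $m_i>0$. It is an \emph{upper barrier} if $u_i(m,\theta_i)\le0$ whenever $m_i<1$. It is \emph{stationary} if it is both. By (a), stationary profiles are Nash equilibria of $\mathcal G^\theta$.

\medskip
\noindent\textbf{Random shocks.}
The type vector is drawn once, after the initial profile has been fixed. For $\chi\ge1$, we call it \emph{$\chi$-spread} if
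\begin{equation}
\label{eq:spread}
|\mathbb E f(\theta+a\one)-\mathbb E f(\theta)|\le\chi|a|
\qquad\text{for all $a\in\mathbb R$ and all Borel $f:\mathbb R^N\to[0,1]$.}
\end{equation}
This is a bound in total variation. Let $\sigma\le1$. A common shock $\theta=\vartheta\one$ with $\vartheta$ uniform on $[-\sigma,\sigma]$ is $(1/\sigma)$-spread. Independent $\mathcal N(0,\sigma^2)$ types are $(\sqrt N/\sigma)$-spread. Independent types uniform on intervals of length $\sigma$ are $(N/\sigma)$-spread. Throughout,
\[
\Gamma:=NL\chi .
\]

\noindent\textbf{Comparison-normalized gradient play.}
On $[0,1]$, the algorithm of \citet{barakat26} takes the following form. At round $t\ge1$, player $i$ holds a reference point $z_{i,t}$ and plays $x_{i,t}=\delta_t+(1-2\delta_t)z_{i,t}$, where $0<\delta_t<1/2$. She compares the actions $x_{i,t}\pm\delta_t$. The true answer is
\[
v_{i,t}=\sgn\bigl(J_i(x_{i,t}-\delta_t,x_{-i,t};\theta_i)-J_i(x_{i,t}+\delta_t,x_{-i,t};\theta_i)\bigr).
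\]
She observes $\xi_{i,t}v_{i,t}$, where $\xi_{i,t}$ is an independent sign that equals $+1$ with probability $\frac12+\nu_i$, for some $\nu_i\in(0,\frac12]$. She then sets
\begin{equation}
\label{eq:cngp}
z_{i,t+1}=\Pi\Bigl(z_{i,t}+\eta_t\frac{\xi_{i,t}v_{i,t}}{2\nu_i}\Bigr).
\tag{CNGP}
\end{equation}
We write $\nu=\min_i\nu_i$ and $\tau_t=\sum_{k<t}\eta_k$.

\section{Approximate Paths Settle at an Equilibrium}
\label{sec:paths}

This section uses only parts (b) and (c) of Assumption~\ref{as:main}. We fix a response function $g\in\{\sgn,\clip\}$. The first choice describes comparison feedback and the second describes gradient feedback.

\begin{definition}[Approximate paths]
Let $h>0$, and let $x$ be a continuous $\X$-valued path on a closed time interval. It is a \emph{lower $h$-path of type $\theta$} if, for all $i$ and all $s<s'\le s+2$,
\begin{equation}
\label{eq:low}
x_i>h\text{ on }(s,s')\ \Longrightarrow\
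x_i(s')-x_i(s)\le\int_s^{s'}g\bigl(u_i(x(r),\theta_i)+Lh\bigr)\,dr+h .
\end{equation}
It is an \emph{upper $h$-path of type $\theta$} if, for all such $i,s,s'$,
\begin{equation}
\label{eq:up}
x_i<1-h\text{ on }(s,s')\ \Longrightarrow\
x_i(s')-x_i(s)\ge\int_s^{s'}g\bigl(u_i(x(r),\theta_i)-Lh\bigr)\,dr-h .
\end{equation}
It is an \emph{$h$-path} if it is both.
\end{definition}

The tolerance $h$ absorbs comparison noise, finite resolution and discretization. An error of size $h$ may recur in every time window. Even so, a gap of order $Lh$ between types keeps two paths ordered for all time.

\begin{lemma}[Comparison]
\label{lem:comp}
Let $Lh\le1/50$. Let $x$ be a lower $h$-path of type $\theta$ and $y$ an upper $h$-path of type $\theta'\ge\theta+30Lh\one$, on the same time interval. Suppose that at least one of them is an $h$-path. If $x\le y$ at the initial time, then $x\le y+4h\one$ at all times.
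\end{lemma}

All our upper bounds follow from the next theorem. Its exceptional set depends only on the type, so the errors along the path may be adversarial.

\begin{theorem}[Trapping]
\label{thm:trap}
Let $u$ satisfy Assumption~\ref{as:main}(b,c), and let $\theta$ be $\chi$-spread. Fix $x^0\in\X$, an integer $K\ge1$, and $0<h\le1/(150L)$. Put $S=2K$ if $g=\sgn$, and $S=K/h$ if $g=\clip$. With probability at least $1-212\,\Gamma/K$ over $\theta$, there is a stationary profile $x^\star$ of type $\theta$ such that every $h$-path $y$ of type $\theta$ with $y(0)=x^0$ satisfies
\[
\|y(s)-x^\star\|_1\le Kh\qquad\text{for all $s\ge S$ in its domain.}
\]
\end{theorem}

For $g=\sgn$, the time $S$ does not depend on the accuracy. The proofs are in Appendix~\ref{app:paths}.

\section{Continuous-Time Block-Normalized Dynamics}
\label{sec:ct}

Let $\Sgn(a)=\{\sgn a\}$ for $a\ne0$ and $\Sgn(0)=[-1,1]$. Let $N_{[0,1]}$ denote the normal cone. We consider absolutely continuous paths in $\X$ that satisfy, almost everywhere,
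\begin{equation}
\label{eq:bn}
\dot x_i\in\Sgn\bigl(u_i(x,\theta_i)\bigr)-N_{[0,1]}(x_i),\qquad i\in[N].
\end{equation}
When $\sgn u_i=-\sgn\partial_iJ_i$, these are the block-normalized pseudogradient dynamics of \citet{barakat26}, completed at indifference so that a player can track a moving best response. Solutions need not be unique.

\begin{theorem}[Finite-time convergence]
\label{thm:ct}
Let Assumption~\ref{as:main} hold and let $\theta$ be $\chi$-spread. Fix $x^0\in\X$ and an integer $K\ge1$. With probability at least $1-212\,\Gamma/K$, there is a Nash equilibrium $x^\star$ of $\mathcal G^\theta$ such that every solution of \eqref{eq:bn} from $x^0$ satisfies $x(s)=x^\star$ for all $s\ge2K$.
\end{theorem}

For the lower bound we use the \emph{ring game}. It has $N=2n\ge48$ players, indexed modulo $N$, with
\[
J_i=\tfrac12(x_i-3x_{i-1}+1-\theta_i)^2,\qquad u_i=3x_{i-1}-1+\theta_i-x_i,\qquad L=4 .
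\]
Let $x^{\rm w}$ be the profile in which players $1,\dots,n$ play $1$ and the others play $0$. From this profile a rising front and a falling front travel around the ring. Their speeds differ by an amount proportional to the shock.

\begin{theorem}[The tail is sharp]
\label{thm:lower}
In the ring game, let $\theta=\vartheta\one$ with $\vartheta$ uniform on $[-\sigma,\sigma]$ and $\sigma\le1/100$. Fix $S>0$. With probability at least $\min\{1,N/(576\,\sigma S)\}$, every solution of \eqref{eq:bn} from $x^{\rm w}$ stays at $\ell_1$ distance at least $0.8$ from all Nash equilibria throughout $[0,S]$.
\end{theorem}

Here $\Gamma=4N/\sigma$, so the two theorems agree up to a universal constant. In this example the convergence time is almost surely finite and has infinite mean. The proofs are in Appendix~\ref{app:ct}.

\section{Learning from Single Pairwise Comparisons}
\label{sec:learning}

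The results of this section are proved in Appendix~\ref{app:learning}.

\subsection{Last-Iterate Convergence in Smoothed Polynomial Time}

\begin{theorem}[Last-iterate rate of CNGP]
\label{thm:cngp}
Let Assumption~\ref{as:main} hold and let $\theta$ be $\chi$-spread. Fix $z_1\in\X$ and $\eps,\zeta\in(0,1)$. Put $K=\lceil424\,\Gamma/\zeta\rceil$ and $h=\eps/(2K)$. Run \eqref{eq:cngp} with $\delta_t\le h/5$ and nonincreasing stepsizes
\begin{equation}
\label{eq:steps}
0<\eta_t\le\frac{\nu^2h^2}{3\log(8Nt^2/\zeta)} .
\end{equation}
With probability at least $1-\zeta$, there is a Nash equilibrium $x^\star$ of $\mathcal G^\theta$ such that
\[
\|x_t-x^\star\|_1\le\eps\qquad\text{for all $t$ with }\tau_t\ge2K .
\]
With equality in \eqref{eq:steps}, this covers all rounds after
\[
T=\widetilde O\Bigl(\frac{\Gamma^3}{\zeta^3\nu^2\eps^2}\Bigr).
\]
For exact comparisons, the same conclusion holds with $\eta_t=h/8$ and $T=1+32K^2/\eps$.
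\end{theorem}

\begin{remark}[Unknown orientation]
CNGP is unchanged when a player's action is reversed by $x_i\mapsto1-x_i$, and independent Gaussian types are symmetric. With such types, the theorem therefore covers games that satisfy Assumption~\ref{as:main} only after some players' actions and types are reversed. Strategic substitutes on a bipartite network are an example. The players need not know which reversal works, although they would need it to start from the least profile.
\end{remark}

\begin{remark}[Boxes]
A player whose action set is a box can treat each coordinate as a separate agent, making one comparison per coordinate. The theorem applies if these agents form a smooth supermodular game, with $N$ equal to the total dimension. If each cost is convex in its owner's action vector, stationary profiles are Nash equilibria of the original game. We make no claim about CNGP with spherical query directions in dimension two or more.
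\end{remark}

\subsection{Unperturbed Games}

Neither comparison noise nor a small random perturbation of the initial profile can replace the shock.

\begin{proposition}[CNGP can cycle forever]
\label{prop:cycle}
Consider the ring game with $\theta=0$ and any reliabilities $\nu_i$. Run \eqref{eq:cngp} with $\eta_t=\delta_t=\eta/t$, from any $z_1$ with $\|z_1-x^{\rm w}\|_\infty\le1/100$. With probability tending to one as $\eta\to0$, the $\ell_1$ distance from $x_t$ to the Nash set has lower limit at least $0.8$.
\end{proposition}

The players can, however, supply the perturbation themselves. Consider a single game, without types, with best responses $b_i(x_{-i})$. \emph{CNGP with offsets} runs in epochs $k=1,2,\dots$. With $\sigma_k=4^{-k}$, epoch $k$ has $2\sigma_k^{-11}$ rounds and uses $\eta=\sigma_k^9$ and $\delta=\sigma_k^5$. At its start, player $i$ privately draws an offset $\theta_i^k$ uniformly from $[\sigma_k,2\sigma_k]$. In each round she plays $x_{i,t}=z_{i,t}$ and sets $c=z_{i,t}-\theta_i^k$.
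\begin{itemize}[leftmargin=*,itemsep=0pt]
\item If $c\ge\delta$, she compares the feasible actions $c\pm\delta$ against $x_{-i,t}$ and updates as in \eqref{eq:cngp}.
\item If $c<\delta$, she sets $z_{i,t+1}=\Pi(z_{i,t}+\eta)$.
\end{itemize}
This schedule does not depend on the game or on $N$.

\begin{theorem}[Almost-sure convergence without shocks]
\label{thm:as}
Suppose that each cost $J_i(\cdot,x_{-i})$ is strictly decreasing on $[0,b_i(x_{-i})]$ and strictly increasing on $[b_i(x_{-i}),1]$, where $b_i$ is nondecreasing and Lipschitz. From every initial profile, CNGP with offsets converges almost surely to a single, possibly random, Nash equilibrium.
\end{theorem}

\subsection{Gradient Feedback}

\begin{theorem}[Rates for gradient play]
\label{thm:grad}
Consider a smooth supermodular game as in Section~\ref{sec:model}, with $\chi$-spread types and a fixed initial profile. Suppose that $|\partial_iJ_i|\le1$ on $\X$ almost surely. Let $\eps,\zeta\in(0,1)$ and $K=\lceil424\,\Gamma/\zeta\rceil$. Each of the following holds with probability at least $1-\zeta$.
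\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The projected gradient flow stays within $\ell_1$ distance $\eps$ of one Nash equilibrium at all times $s\ge K^2/\eps$.
\item Suppose that the players receive conditionally unbiased estimates of $\partial_iJ_i$, bounded by $B\ge1$. Then projected stochastic gradient play with $\eta_t=\eps^2/(11B^2K^2\log(8Nt^2/\zeta))$ does the same after $\widetilde O(B^2K^4/\eps^3)$ rounds.
\end{enumerate}
\end{theorem}

\section{Conclusion and Future Work}

Under Lipschitz complementarities, comparison-based learning can cycle for a long time only if its trajectory is very sensitive to the players' types. Bounded action sets make such types rare, and this yields polynomial convergence times without a potential. We have not determined the optimal dependence on $\eps$ under noise. It also remains open whether unmodified CNGP converges with probability one for almost every type, and what happens with spherical queries and multidimensional actions.

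\subsection*{AI use statement}
The results and text of this paper were produced by an AI system. The proofs have not been independently refereed or formally verified.

\appendix

\section{Proofs for Section~\ref{sec:paths}: Approximate Paths}
\label{app:paths}

\subsection{Elementary Properties}

\noindent\textbf{Monotonicity.} For $a\ge0$,
\begin{equation}
\label{eq:kamke}
x\le y+a\one\ \text{ and }\ x_i\ge y_i-a
\quad\Longrightarrow\quad u_i(x,\theta_i)\le u_i(y,\theta_i)+La .
\end{equation}
Indeed, replacing $x_j$ by $\max\{x_j,y_j\}$ for $j\ne i$ does not decrease $u_i$, and it gives a profile within $a$ of $y$.

\medskip
\noindent\textbf{Reflection.} The functions $-u_i(\one-x,-\theta_i)$ also satisfy (b) and (c), and $g$ is odd. So the map $(x,\theta)\mapsto(\one-x,-\theta)$ exchanges lower and upper paths, and lower and upper barriers.

\medskip
\noindent\textbf{Speed.} Every $h$-path satisfies
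\begin{equation}
\label{eq:speed}
\|x(s')-x(s)\|_\infty\le|s'-s|+2h .
\end{equation}
This is trivial if $|s'-s|>2$. Otherwise, to bound an increase of $x_i$ over $[s,s']$, apply \eqref{eq:low} from the last time at which $x_i\le h$, or from $s$ if there is no such time. Decreases follow by reflection.

\medskip
\noindent\textbf{Slowing down.} Let $x$ be an $h$-path starting at time $0$, and let $\lambda\in[1-h,1]$. Then $s\mapsto x(\lambda s)$ is a $3h$-path of the same type. The change of variables multiplies the integrals in \eqref{eq:low} and \eqref{eq:up} by $\lambda$, which alters them by at most $2h$. Enlarging $h$ only weakens both conditions.

\subsection{From Recursions to Paths}

\begin{lemma}
\label{lem:interp}
Let $h\le1\le B$ and $T\le\infty$. Let $z_{t+1}=\Pi(z_t+\eta_t(v_t+e_t))$ for $t\le T$, with nonincreasing stepsizes $\eta_t\le h/(8B)$. Suppose that $v_t$ is determined by the past, that $e_t$ has conditional mean zero, that $\|v_t+e_t\|_\infty\le B$, and that
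\begin{equation}
\label{eq:drift}
g\bigl(u_i(z_t,\theta_i)-Lh/2\bigr)\le v_{i,t}\le g\bigl(u_i(z_t,\theta_i)+Lh/2\bigr).
\end{equation}
Then the piecewise linear path $\bar z$ with $\bar z(\tau_t)=z_t$ is an $h$-path of type $\theta$, except with probability at most
\[
2N\sum_{t\le T}\exp\Bigl(-\frac{h^2}{11B^2\eta_t}\Bigr).
\]
If $e_t\equiv0$, it is always an $h$-path.
\end{lemma}

\begin{proof}
Let $\bar e=e_t$ on $[\tau_t,\tau_{t+1})$. Suppose that $\bar z_i>h$ on $(s,s')$, where $s'\le s+2$. Each step moves each coordinate by at most $h/8$, even before projection. So on a step that meets $(s,s')$, the projection at $0$ is inactive in coordinate $i$, and the slope of $\bar z_i$ is at most $v_{i,t}+e_{i,t}$. By \eqref{eq:drift} and the Lipschitz bound, $v_{i,t}\le g(u_i(\bar z(r),\theta_i)+Lh)$ throughout the step. Thus \eqref{eq:low} holds if $|\int_s^{s'}\bar e_i|\le h$. The same is true of \eqref{eq:up}.

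Let $s\in[\tau_t,\tau_{t+1})$. Then $|\int_{\tau_t}^s\bar e_i|\le2B\eta_t\le h/4$. Moreover, $|\int_{\tau_t}^{s'}\bar e_i|$ is at most the maximum of $|\sum_{k=t}^{t'}\eta_ke_{i,k}|$ over those $t'$ with $\tau_{t'}\le\tau_{t+1}+2$. The stepsizes involved sum to at most $3$, so their squares sum to at most $3\eta_t$. Conditionally on the past, the $k$th increment lies in an interval of length $2B\eta_k$. By the maximal Azuma--Hoeffding inequality, the maximum exceeds $3h/4$ with probability at most
\[
2\exp\Bigl(-\frac{(3h/4)^2}{6B^2\eta_t}\Bigr)\le2\exp\Bigl(-\frac{h^2}{11B^2\eta_t}\Bigr).
\]
A union bound over $i$ and $t$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:comp}}

\begin{proof}
By reflection we may assume that $y$ is an $h$-path. Suppose that the conclusion fails. Let $s_1$ be the first time at which some difference $D=x_i-y_i$ equals $4h$, and let $s_0<s_1$ be the last earlier time at which $D=h$. On $(s_0,s_1)$ we have $D>h$, hence $x_i>h$ and $y_i<1-h$. Define
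\[
\mu=12Lh,\qquad p(r)=u_i(y(r),\theta_i')-13Lh .
\]
On $[s_0,s_1]$, inequality \eqref{eq:kamke} with $a=4h$ and property (c) give
\[
u_i(x(r),\theta_i)+Lh\le p(r)-\mu,\qquad u_i(y(r),\theta_i')-Lh=p(r)+\mu .
\]
For $s\in[s_0,s_1)$ with $s_1-s\le2$, we obtain
\[
D(s_1)-D(s)\le2h-\int_s^{s_1}\bigl[g(p+\mu)-g(p-\mu)\bigr]\,dr .
\]
The integrand is nonnegative and $D(s_1)-D(s_0)=3h$, so $s_1-s_0>2$. Take $s=s_1-2$ and $I=[s_1-2,s_1]$. Since $D(s)<4h$,
\begin{equation}
\label{eq:gain}
\int_I\bigl[g(p+\mu)-g(p-\mu)\bigr]\,dr<2h .
\end{equation}

Put $\alpha=0$ if $g=\sgn$, and $\alpha=3/5$ if $g=\clip$. If $p>\alpha$ on all of $I$, then $y_i$ rises by at least $6/5-h>1$, which is impossible. If $p<-\alpha$ on all of $I$, then $x_i$ falls by more than $1$. By continuity, $|p(r_0)|\le\alpha$ for some $r_0\in I$. By \eqref{eq:speed},
\[
|p(r)|\le\alpha+L(|r-r_0|+2h).
\]
If $g=\sgn$, then $|p|\le3Lh<\mu$ on a subinterval of $I$ of length $h$, and there the integrand in \eqref{eq:gain} equals $2$. If $g=\clip$, then $|p|+\mu\le0.7+14Lh\le1$ on a subinterval of length $1/(10L)$, and there the integrand equals $24Lh$. Both cases contradict \eqref{eq:gain}.
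\end{proof}

The constant path at a lower barrier is a lower $h$-path. Lemma~\ref{lem:comp} therefore has the following consequence.

\begin{lemma}[Barriers hold]
\label{lem:barrier}
Let $Lh\le1/50$, let $y$ be an $h$-path of type $\theta$, and let $m$ be a lower barrier of type $\theta-30Lh\one$. If $y(s)\ge m$, then $y\ge m-4h\one$ at all later times. The reflected statement holds for upper barriers of type $\theta+30Lh\one$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:trap}}

We first show that if a path has not fallen much over a long window, then one of its running maxima is nearly a barrier. Let $\ell=2h/g(2h)$. Thus $\ell=2h$ for $g=\sgn$ and $\ell=1$ for $g=\clip$. In both cases $K\ell=hS$.

\begin{lemma}[Finding a barrier]
\label{lem:window}
Let $x$ be an $h$-path of type $\theta$ on $[0,S]$, and let $M^k=\max_{s\in[S-k\ell,S]}x(s)$ for $0\le k\le K$. If $\|M^K-x(S)\|_1<Kh$, then some $M\in\{M^1,\dots,M^K\}$ satisfies
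\begin{equation}
\label{eq:near}
u_i(M,\theta_i)\ge-6Lh\qquad\text{whenever }M_i>4h .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $M=M^k$ violates \eqref{eq:near} in coordinate $i$. Consider a time in $[S-k\ell,S]$ at which $x_i>M_i-3h$. Then $x_i>h$, and \eqref{eq:kamke} gives $u_i(x,\theta_i)+Lh<-2Lh\le-2h$. So the integrand in \eqref{eq:low} is at most $-g(2h)$ at that time.

Take any $s\in[S-(k-1)\ell,S]$. If $x_i>M_i-3h$ on $(s-\ell,s)$, then
\[
x_i(s)\le x_i(s-\ell)-\ell g(2h)+h\le M_i-h .
\]
Otherwise, apply \eqref{eq:low} from the last time in $[s-\ell,s]$ at which $x_i\le M_i-3h$. This gives $x_i(s)\le M_i-2h$. Hence $M_i^{k-1}\le M_i^k-h$.

We have $x(S)=M^0\le M^1\le\dots\le M^K$. If every $k\in[K]$ violated \eqref{eq:near}, we would get $\|M^K-x(S)\|_1\ge Kh$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Put $\Delta=90Lh$.

\medskip
\noindent\textbf{Step 1: Comparing different times.}
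Let $x$ and $y$ be $h$-paths from $x^0$, defined at least on $[0,S]$. Suppose that the type of $y$ exceeds that of $x$ by at least $\Delta\one$. Slow each path by its own factor in $[1-h,1]$, and apply Lemma~\ref{lem:comp} with tolerance $3h$. This gives
\begin{equation}
\label{eq:dilate}
x(s)\le y(s')+12h\one\qquad\text{for all }s,s'\in[(1-h)S,S]=[S-K\ell,S].
\end{equation}

\noindent\textbf{Step 2: Averaging over the shock.}
For each $\omega\in\mathbb R^N$, let $\phi^\omega$ interpolate the recursion $z_{i,t+1}=\Pi(z_{i,t}+\frac h8g(u_i(z_t,\omega_i)))$ started at $x^0$. By Lemma~\ref{lem:interp}, it is an $h$-path of type $\omega$. The map $\omega\mapsto\phi^\omega(S)$ is Borel, because $u_i$ is continuous in $x$ and monotone in the type. Write $\phi^\pm=\phi^{\theta\pm\Delta\one}$ and
\[
W=\sum_{i=1}^N\bigl(\phi_i^+(S)-\phi_i^-(S)+32h\bigr).
\]
By \eqref{eq:dilate}, $W\ge0$. By \eqref{eq:spread},
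\[
\mathbb EW\le N(2\chi\Delta+32h)\le212\,\Gamma h .
\]
Markov's inequality shows that $W<Kh$ with probability at least $1-212\,\Gamma/K$. Fix a type $\theta$ in this event.

\medskip
\noindent\textbf{Step 3: Two barriers.}
By \eqref{eq:dilate}, the maximum of $\phi^-$ over $[S-K\ell,S]$ is at most $\phi^+(S)+12h\one$. It is therefore within $\ell_1$ distance $W<Kh$ of $\phi^-(S)$. Let $M$ be given by Lemma~\ref{lem:window} applied to $\phi^-$, and put $m=[M-12h\one]_+$. If $m_i>0$, then $M_i>4h$, and so
\[
u_i(m,\theta_i-30Lh)\ge u_i(M,\theta_i-\Delta)-12Lh+60Lh\ge0 .
\]
Thus $m$ is a lower barrier of type $\theta-30Lh\one$, and $m\ge\phi^-(S)-12h\one$. By \eqref{eq:dilate}, every $h$-path $y$ of type $\theta$ from $x^0$ has $y(S)\ge m$.

The reflected argument, applied to $\phi^+$, gives an upper barrier $m'$ of type $\theta+30Lh\one$ such that $y(S)\le m'\le\phi^+(S)+12h\one$ for every such $y$. Lemma~\ref{lem:barrier} now yields
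\begin{equation}
\label{eq:box}
\phi^-(S)-16h\one\le y(s)\le\phi^+(S)+16h\one\qquad\text{for all }s\ge S .
\end{equation}

\noindent\textbf{Step 4: An equilibrium between the barriers.}
Taking $y=\phi^\theta$ shows that $m\le m'$. By (c), $m$ and $m'$ are also barriers of type $\theta$. The map $G_i(x)=\Pi(x_i+u_i(x,\theta_i)/L)$ is continuous and order preserving by (b), and it satisfies $G(m)\ge m$ and $G(m')\le m'$. Its iterates from $m$ therefore increase to a fixed point $x^\star\in[m,m']$, which is stationary. This point lies in the box \eqref{eq:box}, whose $\ell_1$ diameter is $W<Kh$.
\end{proof}

\section{Proofs for Section~\ref{sec:ct}: Continuous-Time Dynamics}
\label{app:ct}

In this appendix $g=\sgn$.

\subsection{Proof of Theorem~\ref{thm:ct}}

\begin{proof}
For every $h>0$, we have $\Sgn(a)\subseteq[\sgn(a-Lh),\sgn(a+Lh)]$. So every solution of \eqref{eq:bn} is an $h$-path for every $h>0$. Take $h_k\to0$, and let $E_k$ be the event in Theorem~\ref{thm:trap} for $h_k$. With probability at least $1-212\,\Gamma/K$, infinitely many of the $E_k$ occur. In that case the corresponding stationary profiles have a limit point $x^\star$, which is stationary by continuity of $u$. Since $Kh_k\to0$, every solution equals $x^\star$ at all times $s\ge2K$.
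\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Under a common shock, every equilibrium of the ring game is a constant vector. Indeed, $x_i$ is the same nondecreasing function of $x_{i-1}$ for all $i$, so $x_{i-1}<x_i$ would imply $x_i\le x_{i+1}\le\dots\le x_{i-1}$ around the ring.

\begin{lemma}[The wave persists]
\label{lem:wave}
Let $1/100\ge h_0\ge h_1\ge\dots>0$. Let $x$ be a path on $[0,\infty)$ with $\|x(0)-x^{\rm w}\|_\infty\le h_0$. Suppose that, for every $l\ge0$, its restriction to $[l/3,\infty)$ is an $h_l$-path of type $0$ in the ring game. If $\sum_{l<k}h_l\le N/192$, then for all $s\le k/3+2$, the profile $x(s)$ is at $\ell_1$ distance at least $0.8$ from every constant vector.
\end{lemma}

\begin{proof}
Let $\Lambda_{a,b}(s)=\min\{s-a,\,b-s,\,0.9\}$ for $s\ge0$, where $a=-\infty$ is allowed.

\medskip
\noindent\textbf{Step 1: A pulse passes to the next player.}
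Let $h\le1/100$, let $x$ be an $h$-path on $[\max\{a,0\},\infty)$, and let $x_{j-1}\ge\Lambda_{a,b}$. Suppose that one of the following holds:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $a\ge0$ and $b-a\ge3$;
\item $a=-\infty$, $b\ge0.9$ and $x_j(0)\ge1-h$.
\end{enumerate}
We claim that
\begin{equation}
\label{eq:pulse}
x_j\ge\Lambda_{a+1/3+6h,\;b+1/3-6h}.
\end{equation}

Put $a'=a+\frac13+3h$, $b'=b+\frac13-3h$ and $\psi(s)=\min\{s-a',\,b'-s,\,1-h\}$. Let $s_0=\max\{a',0\}$ and $s_1=b'-1+h$. In both cases $s_0<s_1$, $x_j(s_0)\ge\psi(s_0)$ and $\psi(s_1)=1-h$. For $s\in[s_0,s_1]$,
\[
3(s-a)-1-\psi(s)\ge9h,\qquad 3(b-s)-1-\psi(s)\ge7h,\qquad 3(0.9)-1-\psi(s)\ge0.7 .
\]
So on this interval $u_j>4h=Lh$ whenever $x_j\le\psi$.

Consider a maximal open subinterval of $[s_0,s_1]$ on which $x_j<\psi$. It begins with $x_j=\psi$, and \eqref{eq:up} applies on it with integrand $1$. Its length is less than $2$, since $x_j$ cannot rise by $2-h$. As $\psi$ is $1$-Lipschitz, it follows that $x_j\ge\psi-h$ on $[s_0,s_1]$. After $s_1$, \eqref{eq:speed} gives $x_j\ge\psi-3h$. Before $s_0$, we have $\psi<0$. Thus $x_j\ge\psi-3h$ at all times, which implies \eqref{eq:pulse}.

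\medskip
\noindent\textbf{Step 2: Iterating around the ring.}
By \eqref{eq:speed}, $x_1\ge\Lambda_{-\infty,0.9}$. Apply case (ii) with $h_0$ to $j=2,\dots,n$. Each application raises $b$ by more than $1/4$, so $x_n\ge\Lambda_{-\infty,n/4}\ge\Lambda_{0,n/4}$.

Now start from $(a_0,b_0)=(0,n/4)$ and apply case (i) with $h_0,h_1,\dots,h_{k-1}$ in turn. For $l\le k$ we get $x_{n+l}\ge\Lambda_{a_l,b_l}$, where
\[
a_l\ge l/3,\qquad b_l-a_l=\frac n4-12\sum_{l'<l}h_{l'}\ge\frac n8\ge3 .
\]
These two bounds justify each successive application. We have $x_{n+l}\ge0.9$ on $[a_l+0.9,a_l+2.1]$, and $a_{l+1}-a_l\le0.4$. Also $x_n\ge0.9$ on $[0,1]$. So at each time $s\le k/3+2$, some coordinate is at least $0.9$.

The ring game of type $0$ is invariant under reflection and under rotation of the players. Hence at each such time some coordinate is also at most $0.1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
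For $\vartheta\ne0$, a solution of \eqref{eq:bn} of type $\vartheta\one$ is a $|\vartheta|$-path of type $0$. Apply Lemma~\ref{lem:wave} with $h_l=|\vartheta|$ and $k=\lfloor3S\rfloor$. Its hypothesis holds if $|\vartheta|\le N/(576S)$, an event with the stated probability.
\end{proof}

\section{Proofs for Section~\ref{sec:learning}: Learning from Comparisons}
\label{app:learning}

We first check that \eqref{eq:cngp} has the form required by Lemma~\ref{lem:interp}, with $g=\sgn$ and $B=1/(2\nu)$, whenever $\delta_t\le h/5$. Since $\mathbb E\xi_{i,t}=2\nu_i$, the update direction has conditional mean $v_{i,t}$, and its absolute value is at most $B$. Every profile on the segment between the two queried profiles is within $2\delta_t<h/2$ of $z_t$ in $\|\cdot\|_\infty$. If $|u_i(z_t,\theta_i)|\ge Lh/2$, then $u_i$ has a constant nonzero sign on this segment, and $v_{i,t}$ equals that sign by Assumption~\ref{as:main}(a). This proves \eqref{eq:drift}, which is trivial in the remaining case.

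\subsection{Proof of Theorem~\ref{thm:cngp}}

\begin{proof}
The parameters satisfy $Lh\le1/150$, $\eta_t\le h/(8B)$ and $11B^2\le3/\nu^2$. By Lemma~\ref{lem:interp}, conditionally on $\theta$, the interpolation of $(z_t)$ is an $h$-path except with probability
\[
2N\sum_{t\ge1}\frac{\zeta}{8Nt^2}\le\frac\zeta2 .
\]
Theorem~\ref{thm:trap} fails with probability at most $212\,\Gamma/K\le\zeta/2$. Outside these two events, $\|z_t-x^\star\|_1\le Kh=\eps/2$ whenever $\tau_t\ge2K$. Also $\|x_t-z_t\|_1\le Nh/5\le\eps/2$.

Since $\tau_t\ge(t-1)\eta_t$, equality in \eqref{eq:steps} gives $\tau_t\ge2K$ after $\widetilde O(K/(\nu h)^2)$ rounds. For exact comparisons, $B=1$ and $e_t=0$, so Lemma~\ref{lem:interp} applies with $\eta_t=h/8$. Then $\tau_t\ge2K$ for $t\ge1+16K/h=1+32K^2/\eps$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cycle}}

\begin{proof}
Let $h_l=2^{-l}/100$, so that $\sum_lh_l\le N/192$. Let $t_l$ be the last round with $\tau_t\le l/3$. Since $\tau_{t+1}\le\eta(1+\log t)$, we have $t_l\ge16^l$ when $\eta\le1/12$. For $t\ge t_l$ it follows that $h_l^2/\eta_t\ge\sqrt t/(10^4\eta)$. If $\eta$ is small, then also $\eta_t=\delta_t\le h_l/(8B)$ for all $l$ and all $t\ge t_l$.

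For each $l$, apply Lemma~\ref{lem:interp} from round $t_l$ with tolerance $h_l$. The total failure probability is at most
\[
2N\sum_{t\ge1}(1+\log t)\exp\Bigl(-\frac{\sqrt t}{11\cdot10^4B^2\eta}\Bigr),
\]
which tends to zero with $\eta$. Outside this event, Lemma~\ref{lem:wave} applies for every $k$. So $z_t$ is always at distance at least $0.8$ from the Nash set, and $x_t-z_t\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:as}}

\begin{proof}
Define $u_i(x,\theta_i)=b_i(x_{-i})+\theta_i-x_i$. These functions satisfy Assumption~\ref{as:main}(b,c) for some $L$. Put
\[
K_k=\sigma_k^{-2},\qquad h_k=\sigma_k^4,\qquad\eps_k=K_kh_k=\sigma_k^2 .
\]
The stepsizes of epoch $k$ sum to $2K_k$. All statements below are for sufficiently large $k$.

\medskip
\noindent\textbf{Step 1: Each late epoch ends near a stationary profile.}
In epoch $k$ we have $u_i(z_t,\theta_i^k)=b_i-c$. If a comparison is made, its true answer is $\sgn u_i$ whenever $|u_i|\ge\delta$. If none is made, then $u_i>-\delta$ and the player moves up. Since $\delta<h_k/2$, condition \eqref{eq:drift} holds in both cases. By Lemma~\ref{lem:interp}, the epoch is an $h_k$-path of type $\theta^k$ except with probability $4N\sigma_k^{-11}\exp(-1/(11B^2\sigma_k))$.

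The vector $\theta^k$ is $(N/\sigma_k)$-spread and is independent of the profile at the start of the epoch. So Theorem~\ref{thm:trap} fails with probability at most $212N^2L\sigma_k$.

Both bounds are summable. By the Borel--Cantelli lemma, almost surely every late epoch $k$ is an $h_k$-path and ends within $\eps_k$ of a profile $w^k$ satisfying
\begin{equation}
\label{eq:wk}
w^k=\Pi\bigl(b(w^k)+\theta^k\bigr).
\end{equation}

\noindent\textbf{Step 2: Upper bound.}
Let $m'=\min\{w^k+\eps_k\one,\one\}$. If $m_i'<1$, then $u_i(w^k,\theta_i^k)\le0$. Since $\theta_i^{k+1}\le\theta_i^k-\sigma_k/2$, we get
\[
u_i(m',\theta_i^{k+1}+30Lh_{k+1})\le L\eps_k-\sigma_k/2+30Lh_{k+1}\le0 .
\]
Epoch $k+1$ starts at or below $m'$. By Lemma~\ref{lem:barrier},
\begin{equation}
\label{eq:above}
x_t\le w^k+2\eps_k\one\qquad\text{throughout epoch }k+1 .
\end{equation}
In particular, $w^{k+1}\le w^k+3\eps_k\one$. As $\eps_{k+1}=\eps_k/16$, the sequence $w^k+4\eps_k\one$ is eventually nonincreasing. Hence $w^k$ converges to some $w$, and $w\le w^k+4\eps_k\one$. Passing to the limit in \eqref{eq:wk} gives $w=b(w)$, so $w$ is a Nash equilibrium.

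\medskip
\noindent\textbf{Step 3: Lower bound.}
Let $m=[w-5\eps_k\one]_+$. Epoch $k+1$ starts at or above $m$. Since $u_i(w,0)=0$,
\[
u_i(m,\theta_i^{k+1}-30Lh_{k+1})\ge\sigma_{k+1}-5L\eps_k-30Lh_{k+1}\ge0 .
\]
By Lemma~\ref{lem:barrier}, $x_t\ge w-6\eps_k\one$ throughout epoch $k+1$. Together with \eqref{eq:above}, this proves that $x_t\to w$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grad}}

\begin{proof}
Take $g=\clip$ and $h=\eps/K$, so that $Lh\le1/150$ and $S=K^2/\eps$. For the realized type, $g(u_i)=u_i=-\partial_iJ_i$. The projected gradient flow is therefore an $h$-path, and Theorem~\ref{thm:trap} proves (i).

For (ii), Lemma~\ref{lem:interp} applies with $v_{i,t}=u_i(z_t,\theta_i)$. As in the proof of Theorem~\ref{thm:cngp}, it fails with probability at most $\zeta/2$, and so does Theorem~\ref{thm:trap}. Finally, $\tau_t\ge S$ after $\widetilde O(SB^2/h^2)=\widetilde O(B^2K^4/\eps^3)$ rounds.
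\end{proof}

\end{document}
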